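# Linear speedup of asynchronous iterative algorithms for conservative nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare, problem by problem, the running time of the asynchronous Richardson method with that of an ideal synchronous computation. The systems are Lipschitz, off-diagonally antitone and conservative, like the dual equations of network flow problems with strongly convex costs. The iteration starts from a subsolution. Computing times and message latencies are independent random variables, with one law for each kind, and messages may be lost. If the computing times have finite variance, the progress of $k$ synchronous steps is matched, within any fixed relative tolerance, in expected time at most $(m+\theta\delta)k+o(k)$. Here $m$ is the mean computing time, $\theta\le1$ measures the coupling between processors, and $\delta$ depends only on the timing laws. The bound is uniform over all systems and all numbers of processors, and needs neither contraction nor uniqueness. Asymptotically, the time per step cannot be less than $m$. Counterexamples show that uniform linear speedup fails without finite variance, without conservation, and for exact relaxation compared with its own synchronous version.

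## 1. INTRODUCTION

El Baz [1] proved that asynchronous relaxation and Richardson methods for off-diagonally antitone systems converge monotonically from a subsolution, continuing the work in [2] and [3]. His experiments on network flows showed more. The asynchronous methods were faster than the synchronous ones, and the Richardson (gradient) method had better speedups than relaxation. These observations raise a question that convergence theorems leave open: when computing times fluctuate, does the speedup on a given nonlinear problem stay proportional to the number of processors?

Several kinds of comparison are known. For isotone mappings started from a subsolution, Bertsekas and Tsitsiklis [4] show that removing synchronization never slows the iteration (see also [5]). This does not give linear speedup, because synchronous computations themselves scale badly under random timing [6]. The closest result in spirit is that of Hannah and Yin [7]. For contractions with randomly selected blocks and moderate delays, they show that asynchrony replaces a maximum of computing times by a mean while essentially preserving the worst-case rate. Rates for strongly convex gossip problems and for linear systems appear in [8] and [9]. These rates are expressed through a contraction factor or a spectral gap.

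Our benchmark is the actual synchronous trajectory of the given problem, run on a machine with no fluctuations and no latency. For conservative systems and independent, identically distributed computing times with finite mean, we prove that the asynchronous Richardson method has uniformly linear speedup, at fixed tolerance, **if and only if the computing times have finite variance**. To our knowledge, neither this criterion nor a comparison independent of size and conditioning was known.

The proof uses four classical ideas: the link between conservation, order and $\ell_1$ estimates [10], the doubling of the time variable in error estimates for conservation laws [11], the accounting behind Little's law [12], and Lorden's inequality [13]. One new step is a waiting time estimate for messages whose arrival depends on the receiver's own history. The other is an inequality showing that, in a nonlinear conservative system, waiting times accumulate like a single sum, whatever the number of dependency paths.

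Section 2 describes the model, Section 3 states the main results, and Section 4 treats network flows. The proofs are collected in the Appendix.

## 2. ASYNCHRONOUS RICHARDSON'S METHOD WITH RANDOM TIMING

We want to solve $F(x)=0$ in an order interval $D=\{x\in R^n: x^0\le x\le y^0\}$. Inequalities, minima $\wedge$, maxima $\vee$ and positive parts of vectors are taken componentwise. The unit vectors are denoted by $e^j$.

**Assumption 2.1.** We have $F(x^0)\le0\le F(y^0)$ and $F(x^0)\ne0$. There are constants $a_{ij}\ge0$ such that, whenever $t\ge0$ and $x,x+te^j\in D$,

$$-a_{ij}t\le F_i(x+te^j)-F_i(x)\le0\quad(i\ne j),\qquad F_j(x+te^j)-F_j(x)\le a_{jj}t.$$

The step parameters $\alpha_j>0$ satisfy $\alpha_j\ge\max\{a_{jj},\sum_{i\ne j}a_{ij}\}$.

**Assumption 2.2.** The system is *conservative*: the function $r(x)=-\sum_iF_i(x)$ is antitone on $D$.

At a subsolution, $r(x)$ is the $\ell_1$ norm of the residual. Assumption 2.2 says that raising a component can move residual to other equations, or out of the system, but cannot create any.

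The Richardson mapping is $H_i(x)=x_i-F_i(x)/\alpha_i$. By Assumption 2.1 it is isotone and maps $D$ into itself. The synchronous iterates $u^0=x^0$, $u^{k+1}=H(u^k)$ are nondecreasing. Put $\|x\|=\sum_j\alpha_j|x_j|$ and $r_k=r(u^k)=\|u^{k+1}-u^k\|$. Under both assumptions, for $k\ge1$,

$$W_k:=\|u^k-x^0\|=r_0+\dots+r_{k-1},\qquad r_0\le W_k\le kr_0.\tag{1}$$

The components are partitioned arbitrarily into blocks, one for each of $P$ processors. Let $q(j)$ be the owner of component $j$. Processor $q$ never waits: its computation number $c+1$ occupies the interval $[t^q_c,t^q_{c+1})$, where $t^q_0=0$.

- At the start, it forms a *snapshot*. Each block is taken from the highest-numbered result of its owner that has reached $q$, or from $x^0$ if none has.
- At the end, it obtains its own block of $H(\text{snapshot})$. This result reaches $q$ at once and is sent to the other processors.

Let $v^q(t)$ be the snapshot in use at time $t$. Let $Y(t)$ be the vector of results being computed, and $X(t)$ the vector of latest finished results, initially $x^0$. For $t<0$ we set all these vectors equal to $x^0$.

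**Assumption 2.3.** All computing times and message latencies are mutually independent. The computing times have the law of a variable $S>0$ with finite mean $m$. The latencies have the law of a variable $L\in[0,\infty]$ with $\mathbf P(L<\infty)>0$.

Messages may thus be lost or overtake one another. The following adaptation of the monotonicity results in [1] will be used throughout.

**Proposition 2.1.** Under Assumptions 2.1 and 2.3, the vectors $v^q(t)$, $X(t)$, $Y(t)$ lie in $D$, are nondecreasing in $t$, and satisfy

$$v^q(t)\le X(t)\le Y(t)\le H(X(t)).\tag{2}$$

Delaying or deleting messages between processors can only decrease the results.

Proof: Section 6.1.

## 3. SPEEDUP

For $k\ge1$ and $0<\varepsilon<1$, let $\tau=\tau(k,\varepsilon)$ be the first time at which both

$$r(X(t))\le r_k+\varepsilon r_0\qquad\text{and}\qquad\|(u^k-X(t))_+\|\le\varepsilon W_k.\tag{3}$$

At that time the asynchronous method has caught up with step $k$, in the residual and in the iterate. Some tolerance is unavoidable, since even uncoupled processors do not all finish together. One processor doing all the block computations needs mean time $Pmk$ for $k$ steps, so the speedup is $Pmk/\mathbf E\tau$.

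We measure the coupling between processors by

$$\theta_j=\frac1{\alpha_j}\sum_{i:\,q(i)\ne q(j)}a_{ij},\qquad\theta=\max_j\theta_j,\qquad\bar\theta=\frac1{W_k}\sum_j\theta_j\,\alpha_j(u^k_j-x^0_j).$$

Thus $\bar\theta\le\theta\le1$. For independent copies $S_c$ of $S$ and $L_c$ of $L$, put

$$L^*=\min_{c\ge0}(S_1+\dots+S_c+L_c),\qquad\delta=\mathbf EL^*+\frac{3\,\mathbf ES^2}{2m}.\tag{4}$$

The variable $L^*$ is the time until a given message, or a later one on the same link, arrives. It is bounded by a constant plus the sum of an independent geometric number of copies of $S$. Hence it has every finite moment that $S$ has, and some exponential moment if $S$ has one.

**Proposition 3.1 (main result).** Let Assumptions 2.1–2.3 hold, with $\mathbf ES^2<\infty$. There is a function $\Delta(k,\varepsilon)$, determined by the laws of $S$ and $L$ alone, such that $\Delta(k,\varepsilon)/k\to0$ as $k\to\infty$ for each fixed $\varepsilon$, and

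$$\mathbf E\tau\le\bigl(m+\delta\min\{\theta,\,2\bar\theta/\varepsilon\}\bigr)k+\Delta(k,\varepsilon).\tag{5}$$

In addition, with constants $C$ depending only on these two laws:

(a) $\mathbf E\tau\le2(m+\bar\theta\delta)k/\varepsilon$ for every $k$.

(b) If $\mathbf ES^3<\infty$, one can take $\Delta=C\sqrt{k/\varepsilon}$.

(c) If $\mathbf Ee^{sS}<\infty$ for some $s>0$, then, with $\Lambda=\log(2k/\varepsilon)$,

$$\mathbf E\tau\le(m+\theta\delta)k+C\bigl(\sqrt{k\Lambda}+\Lambda\bigr).$$

Proof: Sections 6.2–6.4.

The mirror statement holds for runs started from $y^0$. A run started anywhere in $D$ stays between the two extreme runs with the same timing. It therefore inherits the bounds on the iterates from both sides.

The next result gives a lower bound valid for every system in the class.

**Proposition 3.2.** Let Assumptions 2.1–2.3 hold. For $s>0$, $z=\mathbf Ee^{-sS}$ and $t\ge0$,

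$$\mathbf E\,(r_k-r(X(t)))_+\le\mathbf E\|(X(t)-u^k)_+\|\le r_0\,\frac{e^{st}z^{k+1}}{1-z}.\tag{6}$$

Proof: Section 6.5.

If $m'<m$, then $e^{sm'}z<1$ for small $s$. At time $m'k$, the expected lead over step $k$ is therefore exponentially small in $k$. In this sense the asymptotic time per step lies between $m$ and $m+\theta\delta$. For weak coupling it tends to the ideal value $m$, however many processors are used.

Synchronous implementations behave differently, even with instantaneous messages. With a global barrier, the mean time per step is $\mathbf E\max(S_1,\dots,S_P)$, which diverges as $P\to\infty$ whenever $S$ is unbounded.

Waiting only for neighbours does not remove the difficulty (compare [6]). On a $w\times w$ array of processors, divide the steps into groups of $3w$. In each group, select the longest computation among the first $w$ steps. The array has diameter less than $2w$, so the selected computations lie on one dependency chain. Hence $k$ steps take mean time at least $\lfloor k/(3w)\rfloor\,\mathbf E\max(S_1,\dots,S_{w^3})$. Table 1 shows the resulting separation.

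**Table 1.** Mean time per step as $k\to\infty$ on a square array of $P$ processors, when $\mathbf P(S>y)\sim y^{-a}$ with $2<a<3$.

| Implementation | Time per step |
|---|---|
| Global barrier | at least of order $P^{1/a}$ |
| Waiting for neighbours | at least of order $P^{(3-a)/(2a)}$ |
| Asynchronous, at fixed tolerance | at most $m+\theta\delta$ |

Monotonicity alone, which suffices for convergence in [1], does not give such a bound.

**Proposition 3.3.** Let Assumption 2.3 hold. For every $h\ge1$ there is a diagonally isotone system with $n=2^h$ unknowns, satisfying Assumption 2.1, such that with one component per processor

$$\mathbf E\,\tau(4h,1/4)\ge\mathbf E\max(S_1,\dots,S_n).$$

For computing times with a power-law tail, this is exponential in the number of steps.

Proof: Section 6.6.

## 4. APPLICATION TO NETWORK FLOWS

Consider a network with strongly convex arc costs $c_{ij}$, supplies $b_i$, and a destination $d$ whose price is held at zero. Let $g_{ij}$ be the derivative of the conjugate of $c_{ij}$. It is nondecreasing and Lipschitz. The dual equations for the prices $x_i$ are

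$$F_i(x)=\sum_{(i,j)}g_{ij}(x_i-x_j)-\sum_{(j,i)}g_{ji}(x_j-x_i)-b_i=0,\qquad i\ne d.\tag{7}$$

When these equations are added, the flows on arcs not incident to $d$ cancel. So $r(x)$ is the total supply minus the net flow into $d$, and Assumption 2.2 holds. This is the quantity monitored by the stopping test of [1].

Let $a_{ij}$ be a Lipschitz constant of the net flow between $i$ and $j$, as a function of their price difference. Given a subsolution and a supersolution as in Section 2, Assumption 2.1 holds when $\alpha_j$ is at least the sum of these constants over the neighbours of $j$, including $d$. The costs used in [1] give $a_{ij}\le1/2$, so the value $\alpha_j=2$ chosen there is admissible on a planar grid.

Now take any such problem on a grid, and cut the grid into cubes of side $\sigma$ with a uniformly random offset. Each arc is cut with probability $1/\sigma$, so the mean of $\bar\theta$ is at most $1/\sigma$. Under Assumption 2.3 with finite variance, (5) gives

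$$\mathbf E\tau\le\Bigl(m+\frac{2\delta}{\varepsilon\sigma}\Bigr)k+\Delta(k,\varepsilon),\tag{8}$$

whatever the costs, the supplies and the size of the grid.

The variance condition is necessary, already for quadratic costs.

**Proposition 4.1.** Let Assumption 2.3 hold, with $\mathbf ES^2=\infty$. There are network flow problems with quadratic costs, indexed by $h$ and satisfying Assumptions 2.1 and 2.2, for which $\tau(4h,1/4)/h\to\infty$ in probability, with one node per processor.

Proof: Section 6.7.

Propositions 3.1(a) and 4.1 together give the criterion announced in the Introduction.

We finally consider relaxation, in which $H$ is replaced by the minimal relaxation mapping $G$. Here $G_i(x)$ is the least solution in $[x^0_i,y^0_i]$ of equation $i$, the other components being fixed. This mapping is isotone and $x^0\le G(x^0)$ [1, Proposition 2.1], so its runs are nondecreasing as in Section 6.1. A snapshot $v$ of processor $q(i)$ therefore satisfies $v_i\le G_i(v)$, and

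$$H_i(v)\le H_i(v_1,\dots,G_i(v),\dots,v_n)=G_i(v).$$

By induction, relaxation dominates Richardson's method under the same timing. So Proposition 3.1 also holds for asynchronous relaxation, with $u^k$ still the Richardson iterates. The benchmark cannot be changed to synchronous relaxation.

**Proposition 4.2.** Let Assumption 2.3 hold. For every $n$ there is a network flow problem with $n+1$ unknown prices and strongly convex costs on which three synchronous relaxation steps reduce $r$ to $r_0/200$. With one node per processor, asynchronous relaxation needs mean time at least $\mathbf E\max(S_1,\dots,S_n)$ to bring $r$ below $r_0/2$.

Proof: Section 6.8.

## 5. CONCLUSIONS

For conservative off-diagonally antitone systems started from a subsolution, the asynchronous Richardson method follows the synchronous trajectory at a cost per step that is bounded independently of the problem and of the number of processors. In the timing model of Assumption 2.3, and at fixed tolerance, finite variance is exactly the condition needed. Exact relaxation has no such guarantee relative to its own synchronous version, because it can direct a large part of the residual to the slowest processor. This distinction agrees qualitatively with the speedups measured in [1].

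We have not determined the best value of $\delta$. Computing times that depend on the data, as those of a line search may, are outside the model.

## 6. APPENDIX

### 6.1. Proof of Proposition 2.1

Almost surely, finitely many computations start in each bounded interval. We use induction in the order of their starting times. The first results are blocks of $H(x^0)\ge x^0$. Each later snapshot of a processor uses, block by block, results numbered at least as high as those of its previous snapshot. By the induction hypothesis the snapshot is at least as large, and by isotonicity so is the result. This proves monotonicity in $t$ and $v^q\le X\le Y$. Then $Y_i=H_i(v^{q(i)})\le H_i(X)$ for $t\ge0$. All vectors lie in $D$ because $H(D)\subset D$.

Delaying or deleting messages can only lower the numbers of the results used in a snapshot. The same induction gives the last assertion. Q.E.D.

### 6.2. The conservation inequality

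For $p\ge0$ and real $t$, define

$$B_p(t)=\|(u^p-Y(t))_+\|,\qquad R_p(t)=(r(X(t))-r_p)_+,$$

$$Q_p(t)=\|(u^p-X(t))_+\|+\sum_{i,j:\,q(i)\ne q(j)}a_{ij}\Bigl[(u^p_j-v^{q(i)}_j(t))_+-(u^p_j-X_j(t))_+\Bigr].$$

**Lemma 6.1.** For all $p$ and $t$,

$$B_{p+1}(t)+R_p(t)\le Q_p(t)+r_0\mathbf 1_{\{t<0\}}.\tag{9}$$

Proof: For $t<0$, both sides equal $\|u^p-x^0\|+r_0$. Let $t\ge0$, and write $u=u^p$ and $\xi=X(t)\wedge u$. The vector $v^{q(i)}\wedge u$ is at most $\xi$ and agrees with it on the block of $q(i)$. Since $Y_i\ge H_i(v^{q(i)}\wedge u)$, Assumption 2.1 gives

$$\alpha_i(u^{p+1}_i-Y_i)_+\le\alpha_i\bigl(H_i(u)-H_i(\xi)\bigr)+\sum_{j:\,q(j)\ne q(i)}a_{ij}\bigl(\xi_j-v^{q(i)}_j\wedge u_j\bigr).$$

The positive part may be taken because the right side is nonnegative. The last parenthesis equals the bracket in $Q_p$. Moreover,

$$\sum_i\alpha_i\bigl(H_i(u)-H_i(\xi)\bigr)=\|(u-X)_+\|-\bigl(r(\xi)-r(u)\bigr).$$

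Assumption 2.2 gives $r(\xi)\ge\max\{r(X),r(u)\}$, so $r(\xi)-r(u)\ge R_p(t)$. Summing over $i$ proves (9). Q.E.D.

### 6.3. Waiting times

Fix a component $j$ and a *level* $\ell>x^0_j$. Let $A$, $T$ and $T^q$, for $q\ne q(j)$, be the first times at which $Y_j$, $X_j$ and $v^q_j$, respectively, are at least $\ell$. Then $A\le T\le T^q$. Each link almost surely delivers infinitely many messages. Induction on $p$ therefore shows that these times are finite when $\ell\le u^p_j$.

Let $U(y)=\sum_{c\ge0}\mathbf P(S_1+\dots+S_c\le y)$ be the renewal function. Lorden's inequality [13], combined with Wald's identity, states that $U(y)\le y/m+\mathbf ES^2/m^2$ for $y\ge0$. Define the following functions for $y\ge0$, and set them to zero for $y<0$:

$$\omega(y)=U(y)\mathbf P(S>y),\qquad K^0(y)=\mathbf P(S>y),$$

$$K^1(y)=\mathbf P(S\le y<S+L^*)+\mathbf E\,\omega(y-S-L^*),$$

where $S$ and $L^*$ are independent. Lorden's inequality gives $\int\omega\le3\mathbf ES^2/(2m)$, and hence

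$$\int K^0=m,\qquad\int K^1\le\delta.\tag{10}$$

A *test function* is a convex $C^1$ function $\varphi:R\to[0,\infty)$ with $\varphi(-\infty)=0$. Its derivative is nonnegative and nondecreasing.

**Lemma 6.2.** If $\ell\le u^p_j$ for some $p$, every test function satisfies

$$\mathbf E[\varphi(T)-\varphi(A)]=\int K^0(y)\,\mathbf E\varphi'(A+y)\,dy,\tag{11}$$

$$\mathbf E[\varphi(T^q)-\varphi(T)]\le\int K^1(y)\,\mathbf E\varphi'(A+y)\,dy.\tag{12}$$

Proof: We attach each latency to the sender of the message. For any processor $q$, let $\mathcal G^q_c$ be generated by all the variables of the other processors, together with the durations and outgoing latencies of the first $c$ computations of $q$. The snapshot formed at $t^q_c$ is $\mathcal G^q_c$-measurable.

The index $c$ for which $A=t^{q(j)}_c$ is thus a stopping time for the filtration of $q(j)$. The later durations and outgoing latencies of $q(j)$ are independent of $A$ and have their original laws. Fix $q\ne q(j)$, and let $M$ be the first time at which a value of component $j$ that is at least $\ell$ reaches $q$. By monotonicity, all results of $q(j)$ from time $T$ on carry such a value. Therefore

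$$T=A+S,\qquad M=A+S+L^*,\tag{13}$$

with $A$, $S$, $L^*$ independent. This proves (11). It also reduces (12) to

$$\mathbf E[\varphi(T^q)-\varphi(M)]\le\int\omega(y)\,\mathbf E\varphi'(M+y)\,dy.\tag{14}$$

Write $t_c=t^q_c$ and $\mathcal G_c=\mathcal G^q_c$. Then $T^q$ is the first $t_c\ge M$. The difficulty is that $M$ depends on the history of $q$.

Let $M_c\in(0,\infty]$ be the value of $M$ in the run where the messages of $q$ numbered above $c$ are deleted. It is $\mathcal G_c$-measurable. By Proposition 2.1, $M_c$ is nonincreasing in $c$. The two runs agree before $t_{c+1}$, so $M\wedge t_{c+1}=M_c\wedge t_{c+1}$. It follows that $\{t_c<M\}=\{t_c<M_c\}$, and

$$\varphi(T^q)-\varphi(M)=\sum_{c\ge0}\mathbf 1_{\{t_c<M_c<t_{c+1}\}}\bigl(\varphi(t_{c+1})-\varphi(M_c)\bigr).$$

Since $t_{c+1}-t_c$ is independent of $\mathcal G_c$,

$$\mathbf E[\varphi(T^q)-\varphi(M)]=\int_0^\infty\mathbf P(S>y)\;\mathbf E\sum_{c\ge0}Z_cI_c\;dy,\tag{15}$$

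where $Z_c=\varphi'(t_c+y)$ and $I_c=\mathbf 1_{\{t_c<M_c\le t_c+y\}}$.

Fix $y$ and an index $a$. Let $c_0$ be the first $c\ge a$ with $I_c=1$, if there is one. This is a stopping time. Every $c\ge c_0$ with $I_c=1$ satisfies

$$t_c<M_c\le M_{c_0}\le t_{c_0}+y.$$

Also, $I_c=0$ for all $c\ge a$ if $t_a\ge M$. The renewal property at $c_0$ gives

$$\mathbf E\Bigl[\sum_{c\ge a}I_c\,\Big|\,\mathcal G_a\Bigr]\le U(y)\,\mathbf 1_{\{t_a<M\}}.$$

The sequence $Z_c$ is adapted, nonnegative and nondecreasing. With $Z_{-1}=0$ we obtain

$$\mathbf E\sum_cZ_cI_c=\mathbf E\sum_a(Z_a-Z_{a-1})\sum_{c\ge a}I_c\le U(y)\,\mathbf E\sum_{a:\,t_a<M}(Z_a-Z_{a-1})\le U(y)\,\mathbf E\varphi'(M+y).$$

Substitution in (15) proves (14). Q.E.D.

### 6.4. Proof of Proposition 3.1

Put $K_j=K^0+\theta_jK^1$. Suppose that a test function $\varphi$ and constants $\kappa\ge0$, $\gamma_j\ge0$ satisfy

$$\varphi(x)+\int K_j(y)\varphi'(x+y)\,dy\le\varphi(x+\kappa)+\gamma_j\qquad\text{for all }x\in R\text{ and all }j.\tag{16}$$

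Let $\Gamma_N=\sum_j\gamma_j\alpha_j(u^N_j-x^0_j)$. We first prove that

$$\mathbf E\varphi(\tau-\kappa k)\le\frac{2k}\varepsilon\Bigl(\varphi(0)+\frac{\Gamma_k}{W_k}\Bigr).\tag{17}$$

*Step 1: one generation of levels.* Generation $N\ge1$ consists of the pairs $(j,\ell)$ with $u^{N-1}_j<\ell\le u^N_j$. For a function $f$ of $(j,\ell)$, write

$$\langle f\rangle_N=\sum_j\alpha_j\int_{u^{N-1}_j}^{u^N_j}f(j,\ell)\,d\ell.$$

Define

$$\Psi_N=\mathbf E\bigl\langle\varphi(A-\kappa(N-1))\bigr\rangle_N,$$

$$\Phi_N=\mathbf E\Bigl\langle\varphi(T-\kappa N)+\sum_{i:\,q(i)\ne q(j)}\frac{a_{ij}}{\alpha_j}\bigl[\varphi(T^{q(i)}-\kappa N)-\varphi(T-\kappa N)\bigr]\Bigr\rangle_N.$$

Apply Lemma 6.2 to $\varphi(\cdot-\kappa N)$, and then (16) with $x=A-\kappa N$. This gives

$$\Phi_N\le\Psi_N+\Gamma_N-\Gamma_{N-1}.\tag{18}$$

*Step 2: summing the conservation inequalities.* For any $k\ge0$, define the nonnegative weights

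$$\mu_p(t)=\varphi'(t-\kappa p)-\varphi'(t-\kappa(p+1))\quad(0\le p<k),\qquad\mu_k(t)=\varphi'(t-\kappa k).$$

They satisfy $\sum_{p=N}^k\mu_p(t)=\varphi'(t-\kappa N)$. We also have

$$(u^p_j-X_j(t))_+=\int_{x^0_j}^{u^p_j}\mathbf 1_{\{t<T\}}\,d\ell,$$

and the same formula holds for $Y_j$ with $A$, and for $v^q_j$ with $T^q$.

Multiply (9) by $\mu_p(t)$, sum over $0\le p\le k$, integrate over $t\in R$, and take expectations. A level of generation $N$ occurs in $Q_p$ for $p\ge N$, and in $B_{p+1}$ for $p\ge N-1$. Dropping the terms $R_p$ with $p<k$, we find

$$\sum_{N=1}^{k+1}\Psi_N+\mathbf E\int\varphi'(t-\kappa k)R_k(t)\,dt\le r_0\varphi(0)+\sum_{N=1}^k\Phi_N.$$

Together with (18), this shows by induction on $k$ that all $\Psi_N$ and $\Phi_N$ are finite. We may therefore cancel $\Psi_1,\dots,\Psi_k$:

$$\Psi_{k+1}+\mathbf E\int\varphi'(t-\kappa k)R_k(t)\,dt\le r_0\varphi(0)+\Gamma_k.\tag{19}$$

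Using (19) with $k=N-1$ in (18) also gives

$$\Phi_N\le r_0\varphi(0)+\Gamma_N.\tag{20}$$

*Step 3: the two stopping conditions.* Let $\tau_1$ and $\tau_2$ be the infima of the real times at which the first and the second condition in (3) hold, allowing $\tau_1=-\infty$. Each condition persists once it holds, so $\tau=\max(\tau_1,\tau_2)$.

For $t<\tau_1$ we have $R_k(t)>\varepsilon r_0$. Hence (19) gives

$$\varepsilon r_0\,\mathbf E\varphi(\tau_1-\kappa k)\le r_0\varphi(0)+\Gamma_k.$$

Similarly, using $\varphi(T-\kappa k)\le\varphi(T-\kappa N)$ for $N\le k$, and then (20),

$$\varepsilon W_k\,\mathbf E\varphi(\tau_2-\kappa k)\le\mathbf E\int\varphi'(t-\kappa k)\|(u^k-X(t))_+\|\,dt\le\sum_{N=1}^k\Phi_N\le k\bigl(r_0\varphi(0)+\Gamma_k\bigr).$$

These two bounds and (1) prove (17).

*Step 4: choice of the test function.* For $\lambda>0$, take $\varphi'(x)=\min(1,x_+/\lambda)$. Then $\varphi(0)=0$ and $\varphi(x)\ge x-\lambda/2$. Put

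$$\eta(\lambda)=\int\bigl(K^0(y)+K^1(y)\bigr)\min(1,y/\lambda)\,dy.$$

By (10) and dominated convergence, $\eta(\lambda)\to0$ as $\lambda\to\infty$. For $y\ge0$,

$$\varphi'(x+y)\le\varphi'(x)+\min(1,y/\lambda),\qquad\varphi(x)+\kappa\varphi'(x)\le\varphi(x+\kappa).$$

Since $0\le\varphi'\le1$, condition (16) holds with $\gamma_j=(m+\theta_j\delta-\kappa)_+ +\eta(\lambda)$. Inequality (17) yields

$$\mathbf E\tau\le\kappa k+\frac\lambda2+\frac{2k}\varepsilon\,\frac{\Gamma_k}{W_k}.\tag{21}$$

The choice $\kappa=m+\theta\delta$ gives $\Gamma_k/W_k=\eta(\lambda)$. The choice $\kappa=m$ gives $\Gamma_k/W_k=\bar\theta\delta+\eta(\lambda)$. So (5) holds with

$$\Delta(k,\varepsilon)=\inf_{\lambda>0}\Bigl(\frac\lambda2+\frac{2k\,\eta(\lambda)}\varepsilon\Bigr).$$

Taking $\lambda=\sqrt k$ shows that $\Delta(k,\varepsilon)/k\to0$.

For (a), observe that (16) also holds with $\kappa=0$ and $\gamma_j=m+\theta_j\delta$. Let $\lambda\to0$ in (21).

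For (b), a finite third moment makes $J=\int y\,(K^0+K^1)\,dy$ finite. Then $\eta(\lambda)\le J/\lambda$, so $\Delta\le2\sqrt{Jk/\varepsilon}$.

For (c), there is $s_0>0$ such that $C_0=\int ye^{s_0y}(K^0+K^1)\,dy$ is finite. For $0<s\le s_0$, take

$$\varphi(x)=e^{sx},\qquad\kappa=\int e^{sy}(K^0+\theta K^1)\,dy\le m+\theta\delta+C_0s.$$

Since $1+s\kappa\le e^{s\kappa}$, condition (16) holds with $\gamma_j=0$. By (17) and Jensen's inequality, $\mathbf E\tau\le\kappa k+\Lambda/s$. Choose $s=\min(s_0,\sqrt{\Lambda/k})$. Q.E.D.

### 6.5. Proof of Proposition 3.2

For $t\ge0$, put $f_p(t)=\|(X(t)-u^p)_+\|$ and $g_p(t)=\|(Y(t)-u^p)_+\|$. By (2), $Y\le H(X\vee u^p)$. Assumption 2.2 then gives

$$g_{p+1}\le\|H(X\vee u^p)-H(u^p)\|=f_p+r(X\vee u^p)-r_p\le f_p-(r_p-r(X))_+.$$

This proves the first inequality in (6), and also $g_{p+1}\le f_p$. Furthermore, $g_0\le\|H(X)-x^0\|\le f_0+r_0$.

Write $\hat f=\mathbf E\int_0^\infty se^{-st}f(t)\,dt$. The transforms below are finite because $D$ is bounded. For every level, the stopping time argument leading to (13) gives $\mathbf Ee^{-sT}=z\,\mathbf Ee^{-sA}$, with $e^{-\infty}=0$. Integrating over the levels above $u^p$ gives $\hat f_p=z\hat g_p$.

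Consequently $\hat g_0\le r_0/(1-z)$ and $\hat g_{p+1}\le z\hat g_p$, so $\hat f_k\le r_0z^{k+1}/(1-z)$. Since $f_k$ is nondecreasing in $t$, we have $\mathbf Ef_k(t)\le e^{st}\hat f_k$. Q.E.D.

### 6.6. Proof of Proposition 3.3

Let $k=4h$ and $D=[0,k]^n$, with indices taken modulo $n$. Put $\alpha_i=1$ and $F(x)=x-H(x)$, where

$$H_i(x)=\min\Bigl\{k,\;1+x_i,\;1+\frac{x_i+x_{2i}}2,\;1+\frac{x_i+x_{2i+1}}2\Bigr\}.$$

The mapping $H$ is isotone, and the slope of $H_i$ in $x_i$ is at most one. Each variable enters at most two other equations, with slope at most $1/2$. So $F$ is diagonally isotone and satisfies Assumption 2.1. All components of $u^k$ equal $k$.

By (2), $X_i\le2+\min(X_{2i},X_{2i+1})$. Every index can be reached from every other by $h$ moves of the form $i\mapsto2i$ or $i\mapsto2i+1$. As long as one processor has not finished its first computation, its component is zero, and all components are therefore at most $2h=k/2$. During this time the second condition in (3) fails for $\varepsilon=1/4$. Q.E.D.

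### 6.7. Proof of Proposition 4.1

Take a complete binary tree of depth $h$, and merge its leaves into the destination. Each arc has cost $f^2/2$, for $f\in R$. The root has supply one and the other nodes have none. Let $\alpha_j$ be the degree of $j$, let $x^0=0$, and let $y^0$ be the solution. By Proposition 2.1 it suffices to treat $L=0$.

Place a token at the root at time zero. At each node it waits for the first computation starting at or after its arrival. It leaves at the end of that computation, along a uniformly chosen incident arc. It is absorbed at the destination.

We have $\alpha_jH_j(x)=b_j+\sum_{i\sim j}x_i$. Induction over the computations shows that $\alpha_jX_j(t)$ is the expected number of departures from $j$ by time $t$, given the computing times. Thus $r(X(t))$ is the conditional probability that the token has not been absorbed.

In the same way, $r_k$ is the probability that simple random walk survives $k$ steps. Its depth increases with probability at least $2/3$ at each step, so $r_{4h}\to0$. It remains to show that the absorption time of the token, divided by $h$, tends to infinity in probability.

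Let $V(t)$ be the time from a fixed instant $t$ to the first start of a given processor at or after $t$. For $B>0$, put $\chi(y)=\mathbf E\min\{(S-y)_+,B\}$, a nonincreasing function. Then

$$\mathbf E\min(V(t),B)=\int_{[0,t)}\chi(t-s)\,dU(s).$$

Choose $b>0$, equal to the span of $S$ if $S$ is arithmetic. Blackwell's renewal theorem [14, Chapter XI] states that the renewal measure of $[t-b,t)$ tends to $b/m$. Hence

$$\liminf_{t\to\infty}\mathbf E\min(V(t),B)\ge\frac bm\sum_{i\ge1}\chi(ib)\ge\frac1m\int_b^\infty\chi(y)\,dy.$$

As $B\to\infty$, the right side tends to $\mathbf E(S-b)_+^2/(2m)=\infty$. Given $C>0$, we can thus fix $B$ and $t_*$ such that $\mathbf E\min(V(t),B)\ge C$ for all $t\ge t_*$.

Let $\zeta_a$ be the time of the first arrival at depth $a<h$. This time and the node reached are determined by the choices of the token and the computing times at smaller depths. They are independent of the computing times at depth $a$.

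Each such first visit includes one full computation, and these durations are independent copies of $S$. So $\zeta_{\lceil h/2\rceil}\ge t_*$ with probability tending to one. On this event, the waits at the subsequent first visits, truncated at $B$, have conditional means at least $C$. By Chebyshev's inequality for bounded martingale differences, their sum exceeds $Ch/3$ with probability tending to one.

Therefore $r(X(Ch/3))\to1$ in probability, whereas $r_{4h}+r_0/4\to1/4$. Since $C$ is arbitrary, the result follows. Q.E.D.

### 6.8. Proof of Proposition 4.2

The nodes are $0,1,\dots,n$ and $d$. Node $0$ has supply $1$, and each node $j\ge1$ has supply $1/n$. Flows are nonnegative. Arc $(0,j)$ has cost $f^2/2$, and arc $(j,d)$ has cost $f+f^2/198$. Equations (7) become

$$F_0=\sum_{j\ge1}(x_0-x_j)_+-1,\qquad F_j=99(x_j-1)_+-(x_0-x_j)_+-\frac1n.$$

Thus $r(x)=2-99\sum_{j\ge1}(x_j-1)_+$. We start from zero prices, so $r_0=2$. As supersolution we take the solution $x_j=1+2/(99n)$, $x_0=x_j+1/n$.

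Put $\beta=1+1/(99n)$. The first synchronous relaxation step gives $x_0=1/n$ and $x_j=\beta$. The second gives $x_0=\beta+1/n$ and $x_j=\beta$. The third gives $x_j=\beta+1/(100n)$, so $r=1/100=r_0/200$.

In the asynchronous run, suppose that some node $j\ge1$ has not finished its first computation. Then every snapshot of node $0$ so far has $x_j=0$, and every result of node $0$ is at most $1$. It follows that all the other prices are at most $\beta$, so $r\ge1=r_0/2$. This lasts until the longest of $n$ independent computations has finished. Q.E.D.

## REFERENCES

1. D. El Baz, Nonlinear systems of equations and parallel asynchronous iterative algorithms, in: Parallel Computing: Trends and Applications, North-Holland, 1994.

2. J.C. Miellou, Itérations chaotiques à retards, étude de la convergence dans le cas d'espaces partiellement ordonnés, C.R.A.S. Paris 280 (1975), 233-236.

3. D.P. Bertsekas and D. El Baz, Distributed asynchronous relaxation methods for convex network flow problems, SIAM J. Control Optim. 25 (1987), 74-85.

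4. D.P. Bertsekas and J.N. Tsitsiklis, Some aspects of parallel and distributed iterative algorithms: a survey, Automatica 27 (1991), 3-21.

5. A. Üresin and M. Dubois, Effects of asynchronism on the convergence rate of iterative algorithms, J. Parallel Distrib. Comput. 34 (1996), 66-81.

6. Y. Zeng, A. Chaintreau, D. Towsley and C.H. Xia, Throughput scalability analysis of fork-join queueing networks, Operations Research 66 (2018), 1728-1743.

7. R. Hannah and W. Yin, More iterations per second, same quality: why asynchronous algorithms may drastically outperform traditional ones, arXiv:1708.05136 (2017).

8. M. Even, H. Hendrikx and L. Massoulié, Asynchrony and acceleration in gossip algorithms, arXiv:2011.02379 (2020).

9. E. Carson and Y. Ma, Asynchronous Jacobi and randomized Gauss-Seidel methods in shared and distributed memory: a unified convergence-rate analysis, arXiv:2609.15605 (2026).

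10. M.G. Crandall and L. Tartar, Some relations between nonexpansive and order preserving mappings, Proc. Amer. Math. Soc. 78 (1980), 385-390.

11. N.N. Kuznetsov, Accuracy of some approximate methods for computing the weak solutions of a first-order quasi-linear equation, USSR Comput. Math. Math. Phys. 16 (1976), 105-119.

12. J.D.C. Little, A proof for the queuing formula $L=\lambda W$, Operations Research 9 (1961), 383-387.

13. G. Lorden, On excess over the boundary, Ann. Math. Statist. 41 (1970), 520-527.

14. W. Feller, An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed., Wiley, New York, 1971.
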